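# Learning Algorithms for As-You-Go Deployment of Wireless Relay Networks along a Line under Unknown Correlated Shadowing

Claude

*Autonomous unpublished manuscript*

**Abstract.** An agent walks along a line and builds a relay network from the link measurements that it makes on the way. It must minimize transmit power per step, subject to constraints on outage and on the number of relays. Chattopadhyay, Ghosh and Kumar gave a learning algorithm that is asymptotically optimal when shadowing is independent across links. We remove the independence assumption, and compare against all policies that know the shadowing law.

Our first algorithm applies to every stationary ergodic shadowing field. It almost surely meets the constraints whenever they are feasible. It attains the optimal power if they are strictly feasible or if the field is i.i.d. No algorithm can dispense with strict feasibility in general.

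Our second algorithm is for nondegenerate log-normal shadowing with an unknown, exponentially decaying covariance and a known outage function. For every feasible pair of constraints, its excess power and constraint violations over $x$ steps are $O(\sqrt x\log^5x)$. This is optimal in the worst case, up to the logarithmic factor. Neither algorithm is claimed to be computationally efficient.

## 1 Introduction

When a relay network is needed at short notice, along a forest trail or a road, there may be no time for a survey. A person or a robot then has to place the relays in a single pass, while learning the radio environment.

Chattopadhyay, Ghosh and Kumar [1] solved this *pure as-you-go* problem for shadowing that is independent across links. They justify independence by spacing the candidate locations beyond the decorrelation distance. Closer locations, and links that pass the same obstacle, have correlated shadowing [3], [4].

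Correlation changes the problem. The best decision can depend on all earlier measurements. A relay also has value as a source of information, because a link can be measured only if a node stands at its far end. The threshold rules of [1] can then exceed a feasible outage target by an arbitrarily large factor (Theorem 2). In this paper we give learning algorithms for correlated shadowing.

### 1.1 Related Work

Measurement-based deployment was studied in [2], and [1] supplied learning algorithms for the pure as-you-go approach. Neely [5], [6] obtained convergence rates for renewal systems with i.i.d. tasks. Yu, Bae and Lee [7] obtain $\widetilde O(\sqrt T)$ regret and violation for finite, fully observed, constrained Markov decision processes (MDPs), under Slater's condition.

Sequential decisions for ergodic processes were studied by Algoet [8]. Györfi, Lugosi and Morvai [9] obtained universal predictors by aggregating quantized experts. The closest result to our first algorithm is that of Uziel and El-Yaniv [10], who add a constraint. They assume full observation, continuous convex losses, strict feasibility, and a unique multiplier with a known bound. Van Handel [11] showed that partial observation can destroy the pathwise optimality established in [8].

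Under partial observation, square-root regret is known for restless Markov bandits [12], and for finite partially observed MDPs with a known observation model [13]. See also [14], and [15] for dependent rewards. These problems are unconstrained. We know of no earlier square-root bound for constrained control in an unknown, partially observed, nonparametric Gaussian environment.

We borrow several techniques:

- the multiplier recursion of [1] and the bandit algorithm Exp3 [16];
- the Huber potential and the idea of adding accumulated cost to the state, both used in [7];
- optimistic maximum likelihood [17] and the determinant argument of [18];
- linearization after an initial exploration phase [19].

### 1.2 Contributions of this paper, in relation to [1]

The main result of [1] (Theorems 9 and 10 there) is asymptotic optimality for the constrained problem. It assumes independent, continuously distributed shadowing, the existence of suitable multipliers, and well-chosen projection bounds $A_1,A_2$. It gives no rate.

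**(i) Arbitrary ergodic shadowing.** Theorem 3 proves asymptotic optimality, almost surely and in expectation, for all stationary ergodic fields and strictly feasible constraints. In the model of [1] it needs only feasibility.

**(ii) A finite-distance guarantee.** Theorem 4 gives the bound $O(\sqrt x\log^5 x)$ for correlated log-normal shadowing (Assumption 2), under feasibility alone. The main new tool is Lemma 5. It shows that a policy that knows the law can follow any achievable cost vector within $O(\sqrt T\log T)$ at all distances up to $T$.

**(iii) Converses.** Theorem 5 shows that the strict feasibility in (i) and the square root in (ii) are necessary in general.

Our algorithms differ from those of [1]. We make no new claim about the iterates of the latter.

### 1.3 Organization

Section 2 gives the model, and Section 3 treats a known shadowing law. Sections 4 and 5 present the two algorithms, and Section 6 gives the converses. The proofs are in the appendices.

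## 2 System Model

### 2.1 Wireless Channel Model

The candidate locations are $1,2,\dots$, and the sink is at $0$. Links have length at most $B\ge2$. The power levels are $0<P_1<\dots<P_M=1$.

A measurement of link $(k,k-r)$ returns a real vector $Y_k(r)$. At power $\gamma$ the link has outage probability $Q(r,\gamma,Y_k(r))\in[0,1]$, where $Q$ is Borel and nonincreasing in $\gamma$. As in [1], the agent measures outage probabilities exactly. We write $Y_k=(Y_k(1),\dots,Y_k(B))$ and call $(Y_k)_{k\in\mathbb Z}$ the *field*.

**Assumption 1.** The field is stationary and ergodic.

The model of [1] is the case in which all the $Y_k(r)$ are independent. For rates we use the following special case of Assumption 1.

**Assumption 2.** $Y_k(r)$ is the scalar link gain in dB, and $Q$ is known. The field is stationary and Gaussian. For some $\kappa\ge1$, every finite covariance matrix has all eigenvalues at least $1/\kappa$, and
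$$|\mathbb EY_k(r)|\le\kappa,\qquad|\mathrm{Cov}(Y_k(r),Y_{k'}(r'))|\le\kappa e^{-|k-k'|/\kappa}.$$

We call this class of laws $\mathcal G(\kappa)$. The means, the covariances and $\kappa$ are unknown.

### 2.2 Pure As-You-Go Deployment Process

At step $k$ the agent measures $Y_k(r)$ for each $r\le B$ such that a node stands at $k-r$. It then either moves on, or places a relay and chooses its power $\gamma$. It must place a relay if its distance $r_k$ from the last node equals $B$.

A *policy* is any randomized measurable rule based on the measurements so far. The cost vector at step $k$ is
$$c_k=\big(\gamma,\;Q(r_k,\gamma,Y_k(r_k)),\;1\big)$$
if a relay is placed, and $c_k=0$ otherwise. Thus $S_x=\sum_{k\le x}c_k$ lists the total power, outage and number of relays. An *idle* step is one at which the agent places a relay at full power, whatever it measures.

### 2.3 Network Cost Minimization Objective

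Given $\bar q,\bar N\in[0,1]$, the constrained problem of [1] is
$$\inf_\pi\ \limsup_{x}\frac{\mathbb E_\pi S_x(1)}x\quad\text{s.t.}\quad\limsup_x\frac{\mathbb E_\pi S_x(2)}x\le\bar q,\quad\limsup_x\frac{\mathbb E_\pi S_x(3)}x\le\bar N.\tag{1}$$

For $z\in\mathbb R^3$ we write $z^\circ=(z_2,z_3)$. Vector inequalities are coordinatewise, and $\square=[-1,1]^3$. Distances between cost vectors are in the maximum norm.

## 3 Formulation for a Known Shadowing Law

A *block policy* of length $n$ runs for $n$ steps and places a relay at the last one. It can be started at any node, which it treats as the sink. Let $\mathcal R_n$ be the set of vectors $\mathbb ES_n/n$ of such policies, and let $\mathcal R$ be the closure of $\bigcup_n\mathcal R_n$. Randomization makes $\mathcal R_n$ convex, and repetition gives $\mathcal R_n\subset\mathcal R_{mn}$. Hence $\mathcal R$ is convex and compact.

We call $(\bar q,\bar N)$ *feasible* if some $z\in\mathcal R$ has $z^\circ\le(\bar q,\bar N)$, and *strictly feasible* if both inequalities can be made strict. For a feasible pair put
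$$\gamma^*=\min\{z_1:z\in\mathcal R,\ z^\circ\le(\bar q,\bar N)\},$$
and let $z^*$ be a minimizer.

**Theorem 1.** *Under Assumption 1, problem (1) admits a policy meeting its constraints exactly when $(\bar q,\bar N)$ is feasible. In that case its value is $\gamma^*$. Moreover, for every policy,*
$$\mathbb P\Big(\limsup_x\frac{S_x(1)}x<\gamma^*,\ \ \limsup_x\frac{S_x^\circ}x\le(\bar q,\bar N)\Big)=0.$$

*Proof.* See Appendix A.

The last statement concerns upper limits. It is weaker than the pathwise optimality studied in [8], [11].

A *threshold algorithm* places a relay at distance $r<B$ exactly when the cost of the current link is at most a threshold computed from measurements at earlier steps. All three algorithms in [1] have this form.

**Theorem 2.** *Let $B=2$, $M=1$ and $0<\epsilon<1$. There is a stationary 1-dependent field for which $(\epsilon/2,3/4)$ is strictly feasible, but every threshold algorithm that meets the relay constraint has $\limsup_x\mathbb ES_x(2)/x\ge(1-\epsilon)/8$.*

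*Proof.* See Appendix A.

## 4 ErgodicAsYouGo: Learning under Arbitrary Ergodic Shadowing

### 4.1 Some Useful Notation

In this section the outage probabilities are included among the coordinates of each measurement, so $Q$ need not be known.

Let $\mathcal E_n$ be the finite set of deterministic block policies of length $n$ that see each coordinate only after it is clipped to $[-n,n]$ and rounded down to a multiple of $2^{-n}$. Put $J_n=n^2|\mathcal E_n|^2$. A *window* consists of $J_n$ consecutive blocks of length $n$. *Stage* $s\ge0$ consists of steps $2^s,\dots,2^{s+1}-1$.

### 4.2 ErgodicAsYouGo Algorithm

**Algorithm 1.** In stage $s$, let $n$ be the largest integer with $1\le n\le s$ and $nJ_n\le2^{s/2}$. If there is none, idle throughout the stage. Otherwise set $\xi_1=(0,0)$ and $b_n=(\bar q+n^{-1/2},\bar N+n^{-1/2})$. For each of the windows $t=1,\dots,T_s$ that fit in the stage:

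1. Put $u_t=(1,\xi_t)/(1+|\xi_t|_1)$.
2. Run a fresh copy of Exp3 on $\mathcal E_n$, with one round per block. The loss of a round is $\langle u_t,\text{cost of the block}\rangle/n$.
3. Let $Z_t$ be the cost vector per step over the window, and set $\xi_{t+1}=[\xi_t+(Z_t^\circ-b_n)/n]^+$.

Idle on the remaining steps of the stage.

**Theorem 3.** *Let Assumption 1 hold and let $(\bar q,\bar N)$ be feasible. Algorithm 1 has the following properties.*

*(a) Almost surely, $\limsup_xS_x^\circ/x\le(\bar q,\bar N)$. The constraints in (1) also hold.*

*(b) Suppose that $(\bar q,\bar N)$ is strictly feasible, or that the vectors $Y_k$ are i.i.d. Then*
$$\limsup_x\frac{S_x(1)}x=\gamma^*\ \text{ a.s.},\qquad\lim_x\frac{\mathbb ES_x(1)}x=\gamma^*.$$

*(c) In the model of [1], let $\lambda^*(\xi)$ be the optimal average cost for the weights $(1,\xi)$. Suppose that $\xi\ge0$ satisfies $\lambda^*(\xi)=\gamma^*+\xi_1\bar q+\xi_2\bar N$, and that ties in the optimality equation have probability zero. Then, almost surely, at all but $o(x)$ of the first $x$ steps the algorithm takes the action that the optimal rule OptAsYouGo of [1] prescribes for $\xi$.*

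*Proof.* See Appendix B.

**Discussion of Algorithm 1.**

(i) *Two timescales.* As in [1], the multipliers move slowly. The value iteration on the fast timescale is replaced by a bandit algorithm, whose guarantee holds for each realization of the field.

(ii) *No projection.* The ergodic theorem gives no rate, and its error is multiplied by the size of $\xi_t$. A Huber potential limits this effect. It appears only in the proof, so the agent needs no bound on the multipliers.

## 5 LogNormalAsYouGo: Learning with a Finite-Distance Guarantee

### 5.1 Some Useful Notation

We first describe a stage of $T$ steps for a given $\kappa$. Let $\ell=\lceil C_0\log T\rceil$.

Let $\Theta$ be the finite set of laws in $\mathcal G(2\kappa)$ whose covariances vanish beyond lag $\ell$, and whose means and covariances are multiples of $T^{-5}$. We identify $\theta\in\Theta$ with the vector of these $d=O(\ell)$ numbers. Put
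$$\varrho=C_1\ell^{-1}T^{-1/4},\qquad G=C_2\ell^2\sqrt T,\qquad\beta=2\log(|\Theta|T^3).$$
The constants $C_0,C_1,C_2$ depend only on $B$ and $\kappa$. They are chosen sufficiently large, in that order.

Let $\mathcal R^\theta$ be the region $\mathcal R$ under $\theta$. Let $z^\theta$ minimize $z_1$ over the points $z\in\mathcal R^\theta$ with $z^\circ\le(\bar q+T^{-1/2},\bar N+T^{-1/2})$, if there are any. Let $\pi^\theta$ be the deterministic policy, obtained by backward induction, that minimizes
$$\mathbb E_\theta\max_{k\le T}|S_k-kz^\theta|_\infty.\tag{2}$$

### 5.2 LogNormalAsYouGo Algorithm

**Algorithm 2 (one stage).** Idle for $T_0=\lceil\ell^4\sqrt T\rceil$ steps. From the complete measurements made at steps $B,\dots,T_0$, form the vector $\hat\theta$ of sample means and sample covariances. Then repeat the following until the stage ends.

1. Idle for $\ell$ steps, discarding the measurements.
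2. Let $\mathcal L(\theta)$ be the sum of the log-likelihoods of the earlier episodes. Consider those $\theta\in\Theta$ for which $z^\theta$ exists, $|\theta-\hat\theta|_\infty\le\varrho$, and $\mathcal L(\theta)\ge\max_\Theta\mathcal L-\beta$. Choose one with the smallest $z_1^\theta$. If there is none, idle to the end of the stage.
3. Start an *episode*: run $\pi^\theta$ from the current node, using only measurements to that node and later ones. End the episode when its cost after $k$ steps is at distance more than $G$ from $kz^\theta$.

Always place a relay at the last step of the stage.

Define the *excess*
$$\Delta_x=\max\{0,\ S_x(1)-x\gamma^*,\ S_x(2)-x\bar q,\ S_x(3)-x\bar N\}.$$

**Theorem 4.** *Let Assumption 2 hold and let $(\bar q,\bar N)$ be feasible.*

*(a) There is a constant $C(B,\kappa)$ such that, for $T\ge C(B,\kappa)$, one stage of Algorithm 2 satisfies*
$$\mathbb P\Big(\max_{x\le T}\Delta_x\le C(B,\kappa)\sqrt T\log^4T\Big)\ge1-T^{-2}.$$

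*(b) Suppose that $\kappa$ is unknown. Run stages of lengths $T=2^s$. In each, use the largest integer $\kappa'\le T$ with $C(B,\kappa')\le\log T$, and idle if there is none. Then $\Delta_x=O(\sqrt x\log^5x)$ almost surely. Also $\mathbb E\Delta_x=O(\sqrt x\log^5x)$, with a constant depending only on $B$ and $\kappa$.*

*Proof.* See Appendix C.

**Discussion of Algorithm 2.**

(i) *Why track a line.* An optimal constrained policy may alternate between a cheap rule and a reliable one. If a wrong model is abandoned halfway through such a plan, the constraints may be badly violated. Objective (2) keeps the plan balanced at every step.

(ii) *No separation.* In [1], the agent measures links of every length regularly, whatever it does. Here a policy may never reveal some of the covariances. The proof shows instead that each departure from the line is informative, so that only $O(\log^2T)$ departures occur.

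## 6 Limits on Consistency and Convergence Speed

**Theorem 5.**

*(a) Let $B=2$ and $M=1$. There is a class of stationary 1-dependent fields, with $(1/8,1)$ feasible for each, that has the following property. Every algorithm that meets the outage constraint in (1) throughout the class has $\limsup_x\mathbb ES_x(1)/x=1$ on some member with $\gamma^*\le2/3$.*

*(b) In the model of [1], suppose that $Q(B,1,Y_1(B))$ is not a.s. constant, as with log-normal shadowing and Rayleigh fading. There is a feasible pair for which every policy, even one that knows the law, has $\mathbb E\Delta_x=\Omega(\sqrt x)$.*

*(c) Let $B=2$ and $M=1$. There are an outage function and a constant $c>0$ such that the following holds for every algorithm and all large $x$. For some i.i.d. field in $\mathcal G(1)$ on which $(1/4,1)$ is feasible, either $\mathbb ES_x(1)-x\gamma^*$ or $\mathbb ES_x(2)-x/4$ is at least $c\sqrt x$.*

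*Proof.* See Appendix D.

The bound in (b) comes from random fluctuation. The bound in (c) comes from not knowing the law.

## 7 Conclusion

Optimal as-you-go deployment can be learned without independent shadowing. For strictly feasible constraints, ergodicity is enough. For log-normal fields satisfying Assumption 2, feasibility is enough, and the excess is of order $\sqrt x$ up to logarithms.

Both results concern what can be learned, and they leave computation open. Algorithm 1 uses very large sets of policies, and Algorithm 2 assumes that history-dependent planning problems are solved exactly. Efficient versions, noisy measurements, and the best power of the logarithm remain to be studied.

## Appendix A: Formulation for a Known Shadowing Law

**Proof of Theorem 1.** Forcing a placement at step $x$ changes $S_x$ by at most $1$. So, for any policy, all limit points of $\mathbb ES_x/x$ lie in $\mathcal R$.

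Conversely, given $z\in\mathcal R$, take $z^j\in\mathcal R_{n_j}$ with $z^j\to z$. For $j=1,2,\dots$, repeat the $j$th block policy $jn_{j+1}$ times. Then $\mathbb ES_x/x\to z$. This proves the first two statements.

Suppose that the last statement fails for a policy $\pi$. Then there is $\gamma'<\gamma^*$ with the following property. For every $\epsilon>0$, with $b=(\gamma',\bar q+\epsilon,\bar N+\epsilon)$ and some constant $C$, the event
$$\{S_x\le xb+(C,C,C)\text{ for all }x\}$$
has probability $p>0$. Let $\psi_k$ be the conditional probability of this event, given the field, when $\pi$ is started from a node at $k$. The sequence $(\psi_k)$ is stationary and ergodic, with mean $p$.

Define a new policy. Run $\pi$ until the bound is broken, say at step $\tau$. Idle up to a uniformly chosen location in $(\tau,2\tau]$, restart $\pi$ there with fresh randomness, and repeat.

Given the field and the past, the new attempt never fails with probability $\tau^{-1}\sum_{\tau<k\le2\tau}\psi_k$. By Birkhoff's theorem this tends to $p$ a.s. as $\tau\to\infty$. Hence a.s. some attempt never fails, and $\limsup S_x/x\le b$.

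By Fatou's lemma, $\mathcal R$ contains a point $z\le b$. Letting $\epsilon\to0$ and using compactness contradicts the definition of $\gamma^*$. ∎

**Proof of Theorem 2.** Let the $X_j$ be i.i.d. uniform on $[0,1]$. Give link $(j+1,j)$ outage $\epsilon X_j$, and link $(j+2,j)$ outage $\epsilon X_j+(1-\epsilon)\mathbf 1\{X_j>1/2\}$. The policy that takes the long hop from $j$ exactly when $X_j\le1/2$ achieves $(2/3,\epsilon/3,2/3)$. So the pair is strictly feasible.

A threshold algorithm takes the long hop exactly when $X_j>t$, for some $t\in[0,1]$ independent of $X_j$. Given the past, the mean hop length is $2-t$. The mean outage is at least
$$(1-\epsilon)\min\{1-t,1/2\}\ge(1-\epsilon)(1-t)/2.$$
Summing over hops gives $\mathbb ES_x(2)\ge(1-\epsilon)(x-\mathbb ES_x(3))/2-O(1)$, and the claim follows. ∎

Both algorithms rely on the next lemma.

**Lemma 1 (imitation).** *Fix $k\ge0$, $m\ge B$, $g\ge0$ and $n\ge1$. Split $Y_1,\dots,Y_{k+n}$ into $Y^a$ (steps up to $k+m$), $Y^b$ (the next $g$ steps) and $Y^c$ (the rest). Let $P$ and $P'$ give $(Y^b,Y^c)$ the same law. Suppose that*
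$$\|P-P(dy^b,dy^c)\,P(dy^a\mid y^b)\|_{TV}\le\epsilon.\tag{3}$$
*Let $\pi$ be a policy run under $P$. (Here $P$ may be the conditional law given a history at step $k$, which $\pi$ then continues.)*

*Then an agent under $P'$, starting at step $k$ from any history, has a policy with the following property. Under a suitable coupling, with probability at least $1-\epsilon$, its costs equal those of $\pi$ at all but $m+g+1$ of the steps $k+1,\dots,k+n$.*

*Proof.* The claim is trivial if $n\le m+g$. Otherwise the agent idles for $m+g$ steps, and so measures all of $Y^b$. It draws a virtual $Y^a$ from $P(\cdot\mid Y^b)$, and simulates $\pi$ through step $k+m+g$. From then on it takes the actions of $\pi$.

Within distance $B$ of its position, its real nodes include all the virtual ones. So it can make every measurement that $\pi$ needs, and the actions are admissible. After the idle steps, only the first hop can have a cost different from the virtual one. By (3), the virtual field can be coupled to agree with a field of law $P$ with probability at least $1-\epsilon$. ∎

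**Lemma 2.** *Suppose that a stationary field satisfies (3) with $m=B$, for given $g,n$ and every $k$. Then $\mathcal R$ lies in the closure of $\mathcal R_n+((B+g+2)/n+\epsilon)\square$.*

*Proof.* Apply Lemma 1 with a fresh start at $k$, and force a final placement. The expected cost of any policy over any $n$ consecutive steps is then within $B+g+2+n\epsilon$ of $n\mathcal R_n$.

Repeat any block policy $n$ times, and cut the run into pieces of length $n$. Average over the pieces, using the convexity of $\mathcal R_n$. ∎

## Appendix B: ErgodicAsYouGo

We use the following guarantee [16, Corollary 3.2]. Against any fixed array of losses in $[0,1]$, with $K$ arms and $J$ rounds, suitably tuned Exp3 has expected regret at most $2.63\sqrt{JK\ln K}$.

Given the field, the loss of each member of $\mathcal E_n$ in each block of a window is fixed. So the expected regret per round is at most $3/n$. Note also that $n\to\infty$ with $s$, that $n\le s$, and that $T_s\ge\lfloor2^{s/2}\rfloor$.

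### B.1 The Faster Timescale

**Lemma 3.** *Let $z\in\mathcal R$, and let $w_t\in[0,1]$ be a function of $n$ and $\xi_t$. Put*
$$\epsilon_s=\frac1{T_s}\max_{0\le\tau\le T_s}\sum_{t\le\tau}w_t\langle u_t,Z_t-z\rangle.$$
*Then $\epsilon_s\to0$ a.s. If the $Y_k$ are i.i.d., then $\epsilon_s=O(1/n)$ a.s.*

*Proof.* Fix $\epsilon>0$. There is a finite mixture of deterministic block policies, of one length $m$, whose mean cost per step is within $\epsilon/2$ of $z$.

For each step and each sequence of earlier actions, the action of such a policy is a finite-valued Borel function of finitely many measurements. It can be approximated in probability by a function of their quantizations. There are finitely many such functions to approximate. So we may assume that the policies use a fixed finite quantization, and that the mean is within $\epsilon$ of $z$.

Let $F_k\in[0,1]^3$ be the cost per step of the mixture started from a node at $k$, averaged over the mixture but not over the field. Then $(F_k)$ is stationary and ergodic, and $|\mathbb EF_0-z|_\infty\le\epsilon$.

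For $p\in\{0,\dots,m-1\}$, consider the following block policy of length $n$. It idles for $p$ steps, repeats one component of the mixture as often as it fits, and idles for the remainder. For large $n$ it belongs to $\mathcal E_n$.

As $p$ varies, each offset $0,\dots,n-m$ is a starting point exactly once. So in a block $(j,j+n]$, the cost averaged over $p$ and the mixture is at most $\sum_{k=j}^{j+n-1}F_k+2m$ in each coordinate. The best arm does at least as well as this average. Therefore
$$\mathbb E[\langle u_t,Z_t\rangle\mid\text{field, earlier windows}]\le\langle u_t,\bar F_t\rangle+(2m+3)/n,\tag{4}$$
where $\bar F_t$ is the average of $F_k$ over window $t$.

For fixed $h$ let $D_k=|h^{-1}\sum_{i<h}F_{k+i}-\mathbb EF_0|_\infty$. Then $|\bar F_t-\mathbb EF_0|_\infty$ is at most the window average of $D_k$ plus $2h/(nJ_n)$. By Birkhoff's theorem the stage averages of $D_k$ tend a.s. to $\mathbb ED_0$. Also $\mathbb ED_0\to0$ as $h\to\infty$. Hence
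$$T_s^{-1}\sum_t|\bar F_t-\mathbb EF_0|_\infty\to0\quad\text{a.s.}$$

By the maximal Azuma inequality and Borel–Cantelli, replacing $\langle u_t,Z_t\rangle$ by its conditional mean changes $\epsilon_s$ by $O(\sqrt{s/T_s})=o(1/n)$ a.s. So (4) gives $\limsup\epsilon_s\le\epsilon$, and $\epsilon$ was arbitrary.

Now let the $Y_k$ be i.i.d. Lemma 2, with $g=\epsilon=0$, gives a block policy of length $n$ with mean cost per step within $(B+3)/n$ of $z$. Feed it, at each step, a fresh draw from the conditional law of that step's measurements given their quantization.

By independence across steps, the simulated measurements have the correct joint law. Each outage changes by at most $2^{-n}$. So some mixture over $\mathcal E_n$ has mean within $(B+4)/n$ of $z$. The field in window $t$ is independent of the earlier windows, so
$$\mathbb E[\langle u_t,Z_t-z\rangle\mid\text{earlier windows}]\le(B+7)/n.$$
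Azuma's inequality finishes the proof as before. ∎

### B.2 The Slower Timescale and the Proof of Theorem 3

For $A\ge1$ let $\Psi(\xi)=|\xi|_2^2/2$ if $|\xi|_2\le A$, and $\Psi(\xi)=A|\xi|_2-A^2/2$ otherwise. Its gradient is 1-Lipschitz, and equals $\vartheta\xi$ with $\vartheta=\min\{1,A/|\xi|_2\}$. Also $\Psi([\xi]^+)\le\Psi(\xi)$ and $|Z_t^\circ-b_n|_2^2\le8$. Hence, for any $z\in\mathcal R$,
$$\begin{aligned}n\big(\Psi(\xi_{t+1})-\Psi(\xi_t)\big)&\le\vartheta_t\langle\xi_t,Z_t^\circ-b_n\rangle+4/n\\&=\vartheta_t(z_1-Z_t(1))+\vartheta_t\langle\xi_t,z^\circ-b_n\rangle+3Aw_t\langle u_t,Z_t-z\rangle+4/n.\end{aligned}\tag{5}$$
Here $w_t=\vartheta_t(1+|\xi_t|_1)/(3A)\in[0,1]$, so Lemma 3 applies.

*Part (a).* Take $z=z^*$ and a fixed integer $A$. Summing (5) gives $n\Psi(\xi_{\tau+1})\le T_s(5+3A\epsilon_s)$ for all $\tau\le T_s$. Since $|\xi|_2\le\Psi(\xi)/A+A/2$, each coordinate satisfies
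$$\sum_{t\le\tau}(Z_t^\circ-b_n)\le n|\xi_{\tau+1}|_2\le T_s(5/A+3\epsilon_s)+An/2.$$

As $A$ is arbitrary, the violation over every initial segment of stage $s$ is at most $o(2^s)$, uniformly in the segment. Incomplete windows and idle steps contribute $O(2^{s/2})$. Summing over stages proves the almost sure statement. Fatou's lemma gives the constraints in (1).

*Part (b).* Suppose that both coordinates of $z^\circ-b_n$ are at most $-1/A$. We claim that the first two terms in the last line of (5) add up to at most $z_1-Z_t(1)$. This is clear if $\vartheta_t=1$. Otherwise $\vartheta_t|\xi_t|_2=A$, so the second term is at most $-1$, while $(\vartheta_t-1)(z_1-Z_t(1))\le1$.

Since $\Psi\ge0=\Psi(\xi_1)$, summation gives
$$\sum_{t\le\tau}(Z_t(1)-z_1)\le T_s(3A\epsilon_s+4/n).\tag{6}$$

Under strict feasibility, mix $z^*$ with a strictly feasible point. This gives an admissible $z$, with a fixed $A$, whose first coordinate is as close to $\gamma^*$ as we wish. In the i.i.d. case take $z=z^*$ and $A=\sqrt n$, so that $A\epsilon_s=O(n^{-1/2})$.

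In both cases (6) yields $\limsup S_x(1)/x\le\gamma^*$ a.s. Theorem 1 and part (a) give equality. By Fatou's lemma, every limit point $z\in\mathcal R$ of $\mathbb ES_x/x$ satisfies $z\le(\gamma^*,\bar q,\bar N)$. Hence $z_1=\gamma^*$.

*Part (c).* Let $v^*(r,y)$ be the bounded differential cost in the optimality equation of [1], and let $V(r)=\mathbb Ev^*(r,Y_1(r))$. That equation says that
$$\alpha_k=\langle(1,\xi),c_k\rangle-\lambda^*(\xi)+V(r_{k+1})-v^*(r_k,Y_k(r_k))$$
is nonnegative, and vanishes exactly for optimal actions.

The terms $v^*(r_k,Y_k(r_k))-V(r_k)$ are bounded martingale differences. So (a), (b) and the hypothesis on $\xi$ give $\sum_{k\le x}\alpha_k=o(x)$ a.s.

Let $\zeta_k$ be the minimum, over $r$, of the gap between the best and second best actions in state $(r,Y_k(r))$. The $\zeta_k$ are i.i.d. and positive a.s. For each $\epsilon>0$, the number of nonoptimal actions up to step $x$ is at most
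$$\epsilon^{-1}\sum_{k\le x}\alpha_k+\#\{k\le x:\zeta_k\le\epsilon\}.$$
Divide by $x$, let $x\to\infty$, and then let $\epsilon\to0$. ∎

## Appendix C: LogNormalAsYouGo

Throughout, $C$ and $c$ are positive constants depending only on $B$ and $\kappa$, and on $C_0,C_1$ once these are chosen. They never depend on $C_2$. We take $T$ large and put $D=3\ell$.

Which links are measured is determined by earlier measurements. So, given a history, the field has the ordinary Gaussian conditional law given the coordinates measured so far. Under $\theta\in\Theta$ the field is $\ell$-dependent. Hence the field more than $\ell$ steps after a stopping time has its stationary law, and is independent of the past.

### C.1 Gaussian Estimates

Let $\Sigma$ be the covariance matrix of any finite set of coordinates under a law in $\mathcal G(2\kappa)$, and let $k_i$ be the step of coordinate $i$. The spectrum of $\Sigma$ lies in $[1/(2\kappa),C]$.

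We use the Combes–Thomas argument. Let $E=\mathrm{diag}(e^{ck_i})$. For small $c$, bounding row and column sums gives $\|E\Sigma E^{-1}-\Sigma\|\le1/(4\kappa)$. Thus $\|E\Sigma^{-1}E^{-1}\|\le4\kappa$, and by symmetry
$$|(\Sigma^{-1})_{ij}|\le4\kappa e^{-c|k_i-k_j|}.\tag{7}$$

Next, consider two Gaussian laws whose covariance spectra lie in $[1/C,C]$. The formula for their relative entropy, with Pinsker's inequality, gives
$$\|N(\mu,\Sigma)-N(\mu',\Sigma')\|_{TV}\le C\big(|\mu-\mu'|_2+\|\Sigma-\Sigma'\|_F\big).\tag{8}$$
The same holds with the inverse matrices on the right.

**Lemma 4.** *For $C_0$ large, every law in $\mathcal G(2\kappa)$ satisfies (3) with $g=\ell$ and $\epsilon=1/T$, also after conditioning on a history at step $k$. Consequently, for $\theta\in\Theta$, with $\mathcal R=\mathcal R^\theta$, the following hold.*

*(i) For every policy, with $\mathcal F_k$ its history and randomness up to step $k$, we have $\mathbb E[S_{k+n}-S_k\mid\mathcal F_k]\in n\mathcal R+D\square$ whenever $k+n\le T$.*

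*(ii) $n\mathcal R\subset n\mathcal R_n+D\square$ for $n\le T$.*

*(iii) Let $U_k(h)$ be the optimal conditional value of (2) given a history $h$ of $k$ measurements and actions. If $h$ and $h'$ differ only at step $k$, then $|U_k(h)-U_k(h')|\le D$.*

*Proof.* Condition on the history and on $Y^b$. The inverse covariance of the remaining coordinates is a principal submatrix of the full inverse covariance. By (7), its block linking $Y^a$ with $Y^c$ has Frobenius norm at most $Ce^{-c\ell}$.

Deleting this block preserves the spectral bounds and produces a product law. By (8), the conditional law is within $Ce^{-c\ell}$ of that product law. It is therefore within three times this distance of the product of its own marginals. This proves (3).

Part (ii) now follows from Lemma 2, since $\ell\ge\max\{B,4\}$ for large $T$.

For (i) and (iii), apply Lemma 1 with $m=g=\ell$. By $\ell$-dependence, $(Y^b,Y^c)$ has its stationary law under any history at step $k$.

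For (i), imitate the policy from a fresh start and force a final placement. The expected costs differ by at most $2\ell+3$.

For (iii), imitate from $h'$ the optimal continuation of $h$. With probability at least $1-1/T$ the costs differ at no more than $2\ell+2$ steps, including step $k$. Each such step changes the maximum in (2) by at most $1$, and that maximum never exceeds $T$. Now exchange $h$ and $h'$. ∎

### C.2 Following a Line

**Lemma 5.** *For $\theta\in\Theta$ and $z\in\mathcal R^\theta$, some policy has*
$$\mathbb E_\theta\max_{k\le T}|S_k-kz|_\infty\le C\ell\sqrt T.$$

The idea is that the cost can fluctuate strongly only in directions in which the agent can also steer it strongly.

*Proof.* Write $\mathcal R=\mathcal R^\theta$ and $L=\lceil\sqrt T\rceil$. Put
$$\mathcal K=L(\mathcal R-z)+2D\square,\qquad\mathcal M=\mathcal K\cap(-\mathcal K).$$
The symmetric body $\mathcal M$ is a Macbeath region of $\mathcal K$, and it contains $2D\square$.

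John's theorem says that a symmetric convex body in $\mathbb R^3$ lies between an ellipsoid and $\sqrt3$ times that ellipsoid. So there are an orthonormal basis $e_1,e_2,e_3$ and numbers $a_i$ such that the box $\mathcal B=\{y:|\langle e_i,y\rangle|\le a_i\text{ for all }i\}$ satisfies
$$\mathcal B\subset\mathcal M\subset3\mathcal B.$$
Necessarily $1\le a_i\le CL$.

By Lemma 4(ii), for each corner $y$ of $\mathcal B$ there is a block policy $\pi_y$ of length $L$ with
$$\mathbb ES_L=Lz+y+f_y,\qquad|f_y|_\infty\le3D.$$

*Step 1: variance.* Under $\pi_y$ let $W_k=\mathbb E[S_L-S_k\mid\mathcal F_k]-\mathbb E[S_L-S_k]$. Applying Lemma 4(i) to both terms below,
$$y+f_y+W_k=\mathbb ES_k+\mathbb E[S_L-S_k\mid\mathcal F_k]-Lz\in\mathcal K.$$

For an event $E\in\mathcal F_k$ put $w=\mathbb E[W_k\mathbf 1_E]$. The weights $1\pm(\mathbf 1_E-\mathbb P(E))$ are nonnegative and have mean one. Averaging the last display against them gives $y+f_y\pm w\in\mathcal K$.

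Since $-y\in\mathcal K$ and $-f_y\in\frac32\mathcal K$, we obtain $\pm w\in4\mathcal K$. Hence $w\in4\mathcal M\subset12\mathcal B$. Taking $E=\{\langle e_i,W_k\rangle>0\}$ shows that $\mathbb E|\langle e_i,W_k\rangle|\le24a_i$. Therefore
$$\mathrm{Var}\langle e_i,S_L\rangle=\sum_k\mathrm{Var}\langle e_i,c_k\rangle+2\sum_k\mathbb E\big[\langle e_i,c_k\rangle\langle e_i,W_k\rangle\big]\le CLa_i.\tag{9}$$

*Step 2: feedback.* Alternate $\ell$ idle steps with blocks of length $L$. The field in each block is then independent of the earlier blocks. Let $X_t$ be the sum, over the first $t$ blocks, of $(\text{block cost})-Lz-f_y$.

In block $t$, use the corner $y$ with $\langle e_i,y\rangle=-a_i$ if $\langle e_i,X_{t-1}\rangle\ge0$, and $\langle e_i,y\rangle=a_i$ otherwise.

Fix $i$, and write $x_t=\langle e_i,X_t\rangle$. Its increments are bounded by $CL$. Their conditional mean has size $a_i$ and points towards zero. By (9), their conditional second moment is at most $CLa_i$.

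Let $\eta=c/L$ with $c$ small, and use $e^u\le1+u+u^2$ for $|u|\le1$. On $\{x_{t-1}\ge0\}$,
$$\mathbb E[e^{\eta(x_t-x_{t-1})}\mid\text{past}]\le1-\eta a_i+C\eta^2La_i\le1.$$
On $\{x_{t-1}<0\}$ we have $e^{\eta x_t}\le e$. So $\mathbb Ee^{\eta x_t}\le1+et$. The same argument applies to $-x_t$.

There are at most $L$ complete blocks. Jensen's inequality gives $\mathbb E\max_t|X_t|_\infty\le CL\log T$. The vectors $f_y$, the idle steps and one incomplete block add at most $C\ell L$. ∎

### C.3 Proof of Theorem 4

*Step 1: reduction to $\Theta$.* Set the true covariances beyond lag $\ell$ to zero. Round the other parameters towards zero, to multiples of $T^{-5}$. For $C_0$ large, this changes each entry by at most $T^{-5}$, and the covariance operator by at most $C\ell T^{-5}$ in norm. So it defines a law $\theta^*\in\Theta$.

By (8), the two laws of $Y_1,\dots,Y_T$ are within $CT^{-4}$ in total variation. Apply Lemmas 2 and 4 to the true field, with $n=T$. They show that $z^*$ is within $C\ell/T$ of the true $\mathcal R_T$, and hence of $\mathcal R^{\theta^*}$. Thus $z^{\theta^*}$ exists, and
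$$z^{\theta^*}_1\le\gamma^*+T^{-1/2}.\tag{10}$$
At a cost of $CT^{-4}$ in probability, we now assume that the field has law $\theta^*$.

*Step 2: four good events.* For a step $k$ inside an episode, let $p_{\theta,k}$ be the conditional density under $\theta$ of that step's measurements, given the earlier measurements of the episode. Because of the idle steps, $p_{\theta^*,k}$ is also their conditional density given all the data retained so far. Put
$$H_k(\theta)=\|\sqrt{p_{\theta,k}}-\sqrt{p_{\theta^*,k}}\|_{L^2}.$$
This is an upper bound on the total variation distance between the two densities. Each of the following events has probability at least $1-T^{-3}$.

(E1) All the $|Y_k(r)|$, for $k\le T$, are at most $C\sqrt\ell$. This is the Gaussian tail bound.

(E2) $|\hat\theta-\theta^*|_\infty\le\varrho$. Indeed, each sample first or second moment is an average of a $2\ell$-dependent subexponential sequence. Split it into $2\ell+1$ i.i.d. subsequences. Bernstein's inequality and a union bound give an error of at most $C\sqrt{\ell\log T/T_0}$, which is at most $\varrho$ for $C_1$ large.

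(E3) For all $\theta\in\Theta$ and at all times, with the sum running over the episode steps so far,
$$\sum_kH_k(\theta)^2+\mathcal L(\theta)-\mathcal L(\theta^*)\le\beta.$$
Indeed, $\int\sqrt{p_{\theta,k}p_{\theta^*,k}}=1-H_k(\theta)^2/2$. So the exponential of half the left side is a nonnegative supermartingale. Apply Ville's inequality and a union bound.

(E4) In each episode let $U_k$ be the value process of Lemma 4(iii) for the chosen model. Its increments, centered under $\theta^*$, have sum at most $CD\sqrt{T\log T}$ in absolute value over every interval. This follows from Lemma 4(iii) and Azuma's inequality.

We work on the intersection of these events. By (E2) and (E3), $\theta^*$ is always a candidate in step 2 of the algorithm. So, by (10), the model $\theta_j$ of episode $j$ satisfies
$$z^{\theta_j}\le(\gamma^*,\bar q,\bar N)+T^{-1/2}(1,1,1).\tag{11}$$
Since $\log|\Theta|\le C\ell^2$, (E3) also gives
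$$\sum_{k\text{ in episodes before }j}H_k(\theta_j)^2\le2\beta\le C\ell^2.\tag{12}$$

*Step 3: a departure is informative.* Suppose that episode $j$ ends by leaving the line. At that time $U_k>G$, while $U_0\le C\ell\sqrt T$ by Lemma 5.

By backward induction, each increment of $U$ has mean zero under $p_{\theta_j,k}$. By Lemma 4(iii), its mean under $p_{\theta^*,k}$ is at most $DH_k(\theta_j)$. With (E4), and for $C_2$ large, this gives $D\sum_kH_k(\theta_j)\ge G/2$. By Cauchy–Schwarz,
$$\sum_{k\text{ in episode }j}H_k(\theta_j)^2\ge\frac{G^2}{4D^2T}=\frac{C_2^2\ell^2}{36}.\tag{13}$$

*Step 4: linearization.* Let $I$ be the set of coordinates measured at step $k$. Let $O$ be the set measured earlier in the episode, with values $y_O$. The density $p_{\theta,k}$ is Gaussian, with mean and covariance
$$\mu_I+\Sigma_{IO}\Sigma_{OO}^{-1}(y_O-\mu_O),\qquad\Sigma_{II}-\Sigma_{IO}\Sigma_{OO}^{-1}\Sigma_{OI}.$$

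The segment from $\theta^*$ to $\theta_j$ lies in $\mathcal G(2\kappa)$. Along it, $\Sigma$ and $\Sigma_{OO}^{-1}$ have absolute row sums at most $C$, by (7). Also $\mu$ and $\Sigma$ are linear in $\theta$. In a direction of unit maximum norm, the derivative of $\Sigma$ has absolute row sums at most $C\ell$. By (E1), the conditional mean and covariance therefore have first derivatives at most $C\ell^{3/2}$, and second derivatives at most $C\ell^{5/2}$.

Consider the map from a mean and a covariance to the square root of the Gaussian density, in $L^2$. In dimension at most $B$, and for spectra in $[1/C,C]$, it has bounded first and second derivatives. This follows from translation invariance and compactness. Hence $\theta\mapsto\sqrt{p_{\theta,k}}$ has first derivatives at most $C\ell^{3/2}$, and second derivatives at most $C\ell^3$.

Let $\Gamma_k$ be the Gram matrix of its partial derivatives at $\theta^*$, so that $\|\Gamma_k\|\le C\ell^3$. Put $v_j=\theta_j-\theta^*$, so that $|v_j|_\infty\le2\varrho$. Taylor's theorem gives
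$$\Big|H_k(\theta_j)-\sqrt{v_j^\top\Gamma_kv_j}\Big|\le C\ell^3\varrho^2\le C\ell/\sqrt T.\tag{14}$$

*Step 5: counting episodes.* Let $\Lambda_j$ be the identity matrix plus the sum of the $\Gamma_k$ over the episodes before $j$. By (12) and (14), $v_j^\top\Lambda_jv_j\le C\ell^2$. If episode $j$ ends by leaving the line, then (13) and (14) give
$$v_j^\top\Lambda_{j+1}v_j\ge(C_2^2/72-C)\ell^2.$$

For $C_2$ large, this is positive and at least $2v_j^\top\Lambda_jv_j$. Since $\Lambda_{j+1}\succeq\Lambda_j$, it follows that $\det\Lambda_{j+1}\ge2\det\Lambda_j$. But $\det\Lambda_j\le(1+CT\ell^3)^d$. So there are at most $Cd\log T\le C\ell^2$ episodes.

Within an episode, the cost stays within $G+1$ of its line. By (11), for every $x\le T$,
$$\Delta_x\le T_0+\sqrt T+C\ell^2(G+\ell+1)+1=O(\sqrt T\log^4T).$$
The total failure probability is at most $4T^{-3}+CT^{-4}\le T^{-2}$. This proves (a).

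For (b), the classes $\mathcal G(\kappa)$ increase with $\kappa$. Beyond a stage depending only on $B$ and $\kappa$, the chosen $\kappa'$ is at least $\kappa$. By stationarity and (a), the excess within each later stage is at most $\sqrt T\log^5T$, except with probability $T^{-2}$. It is always at most $T$. Sum over the stages, using Borel–Cantelli for the almost sure statement. ∎

## Appendix D: Limits on Consistency and Convergence Speed

For $B=2$, let $L_x$ be the number of hops of length two completed by step $x$. When $M=1$ we have $S_x(1)=x-L_x+O(1)$.

**Proof of Theorem 5(a).** The construction follows the no-free-lunch arguments of pattern recognition [20].

Let $f:[0,1]\to[0,1]$ be Borel. Let $(X_j,Z_j)$ be i.i.d., with $X_j$ uniform on $[0,1]$ and $Z_j$ Bernoulli with conditional mean $f(X_j)$. Give link $(j+1,j)$ outage $X_j/4$, and link $(j+2,j)$ outage $X_j/4+1/8+Z_j/2$. These outages are the measurements.

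A node at $j$ is placed before $X_j$ is seen, and its hop length is chosen before $Z_j$ is seen. Hence
$$\mathbb ES_x(2)=\frac x8+\frac12\,\mathbb E\sum_{\text{long hops from }j<x}f(X_j)+O(1).$$
So $(1/8,1)$ is always feasible. If $\inf f>0$, an algorithm that meets the outage constraint has $\mathbb E_fL_x=o(x)$.

Fix an algorithm that meets it for all $f$. Start with $A_1=\emptyset$ and $x_0=1$. Given $A_i\subset[0,1]$ and $x_{i-1}$, put $\delta_i=2^{-i}/(6x_{i-1})$. Let $f_i$ equal $1$ on $A_i$ and $\delta_i$ elsewhere. Choose $x_i>x_{i-1}$ with $\mathbb E_{f_i}L_{x_i}\le x_i/i$.

Divide $[0,1]$ into equal cells, so fine that $X_0,\dots,X_{x_i-1}$ lie in distinct cells with probability at least $1-1/i$. Form $A_{i+1}$ by adding each cell to $A_i$ independently with probability $\delta_i$.

Averaged over this choice, the law of the first $x_i$ steps under $f=\mathbf 1_{A_{i+1}}$ is within $1/i$ of their law under $f_i$. So the average of $\mathbb E_{\mathbf 1_{A_{i+1}}}L_{x_i}$ is at most $2x_i/i$. By Markov's inequality, some choice satisfies both
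$$\mathbb E_{\mathbf 1_{A_{i+1}}}L_{x_i}\le6x_i/i\qquad\text{and}\qquad|A_{i+1}\setminus A_i|\le3\delta_i.$$

Let $A=\bigcup_iA_i$. Then $|A|\le1/2$ and $x_i|A\setminus A_{i+1}|\le2^{-i}$. Thus $\mathbb E_{\mathbf 1_A}L_{x_i}/x_i\le6/i+2^{-i}\to0$, and the power per step has upper limit $1$ under $f=\mathbf 1_A$.

On the other hand, consider the policy that takes the long hop exactly when $X_j\notin A$. It meets the constraints, and its mean hop length is at least $3/2$. So $\gamma^*\le2/3$. ∎

**Proof of Theorem 5(b).** Let $Z=Q(B,1,Y_1(B))$, and take $\bar N=1/B$ and $\bar q=\mathbb EZ/B$. This pair is feasible: use hops of length $B$ at full power.

A policy commits to a hop of length $B$ before it measures that link. So the outage of its $i$th such hop is at least $Z_i$, where the $Z_i$ are i.i.d. copies of $Z$. (If there are only finitely many such hops, extend the sequence by independent copies.)

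Let $n$ be the number of these hops up to step $x$, and let $m=\lfloor x/B\rfloor\ge n$. Then
$$S_x(2)\ge\sum_{i\le m}Z_i-(m-n),\qquad x-(B-1)\le n+(B-1)S_x(3).$$
Combining these gives
$$B\Delta_x\ge(S_x(2)-x\bar q)+(B-1)(S_x(3)-x\bar N)\ge\sum_{i\le m}(Z_i-\mathbb EZ)-B.$$
Since $\Delta_x\ge0$, the central limit theorem gives the claim. ∎

**Proof of Theorem 5(c).** Let $Q(1,1,y)=1/4$ and $Q(2,1,y)=1-\Phi(y)$, where $\Phi$ is the standard normal distribution function. Let the $Y_k(r)$ be i.i.d. $N(\mu,1)$. Short hops show that $(1/4,1)$ is feasible for every $\mu$. Moreover,
$$\mathbb E_\mu S_x(2)=x/4+\big(\Phi(-\mu/\sqrt2)-\tfrac12\big)\,\mathbb E_\mu L_x+O(1).$$

For $\mu=0$ we have $\gamma^*=1/2$. If $\mathbb E_0L_x\le x/4$, the expected excess power is at least $x/4-O(1)$.

Otherwise take $\mu=-1/(4\sqrt x)$. By Pinsker's inequality, the two laws of the first $x$ steps are within $1/4$ in total variation. Since $L_x\le x/2$, we get $\mathbb E_\mu L_x\ge x/8$. The display then gives $\mathbb E_\mu S_x(2)-x/4\ge c\sqrt x$ for large $x$. ∎
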